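\documentclass[onecolumn,aps,nofootinbib,tightenlines,12pt,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Strong Stein's Lemma\\for Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Adaptive strategies can help to distinguish two channels from finitely many uses. Wilde, Berta, Hirche, and Kaur [Lett.~Math.~Phys.~110, 2277 (2020)] proved that they nevertheless do not improve the Stein exponent, at any fixed type~I error in $(0,1)$, for classical-quantum channels with a finite input alphabet and finite-dimensional outputs. We give an elementary proof of this theorem. First, we run an adaptive protocol on a stock of output states prepared in advance, and reject if the stock runs out. Second, we observe that a constant number of stocks, each only slightly larger than the number of channel uses, accommodates every possible run. A union bound then reduces the theorem to Stein's lemma for states, for which we include a short proof from the law of large numbers. The argument needs no R\'enyi divergence, data-processing inequality, or chain rule. Under the usual support condition, the same simulation also recovers the strong converse exponent for these channels from the known one for states.
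\end{abstract}

\maketitle

\tableofcontents


\section{Introduction}

Quantum Stein's lemma describes how well two states can be told apart from many copies. If the error of the first kind is held below any constant in $(0,1)$, then the error of the second kind decays at best with an exponent equal to the quantum relative entropy~\cite{HP91,ON00}. For channels, the discriminator has more freedom. Each input may depend on all earlier outputs and may be entangled with a quantum memory of any size~\cite{CDP08}. The states measured at the end of such an adaptive protocol need not be tensor powers, and so the result for states does not directly apply.

For classical channels, Hayashi proved that this freedom does not change the exponent~\cite{Hayashi09}. Wilde, Berta, Hirche, and Kaur extended this to classical-quantum channels $x\mapsto\nu^x$ and $x\mapsto\mu^x$ with a finite input alphabet and finite-dimensional outputs~\cite{WBHK20}. Their main result, the strong Stein's lemma, states that the optimal exponent is $\max_x D(\nu^x\|\mu^x)$ for every type~I error in $(0,1)$. Their converse follows the sandwiched R\'enyi divergence through the protocol and bounds its growth in each round. It rests on the data-processing inequality for that divergence~\cite{MDSFT13,WWY14,FL13,Beigi13}, on the evaluation of the associated amortized channel divergence, and on the limit $\alpha\to1$.

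Later work has gone in the direction of greater generality. Salek, Hayashi, and Winter treated the Hoeffding and Chernoff settings for classical-quantum channels~\cite{SHW22}. For arbitrary finite-dimensional channels, chain rules led to the Stein exponent at vanishing error~\cite{FFRS20} and to the strong converse exponent~\cite{FF21}. The strong Stein's lemma for such channels was recently established through the continuity of the regularized R\'enyi channel divergence at order one~\cite{GJL26,WY26,SS26,ZW26}. These last proofs address a much harder problem, and they also rely on R\'enyi divergences and data processing.

In this paper, we show that the theorem of~\cite{WBHK20} follows from Stein's lemma for states by counting. We guess roughly how often the protocol will use each input letter and prepare that many copies of the corresponding output beforehand. The protocol is then served from this stock, and we reject if it asks for a state that has run out. For each guess, this is an ordinary test between two tensor-power states, and its type~II error is no larger than that of the protocol. A rough guess is enough, so that the number of guesses does not grow with the number of channel uses. One of the tests therefore accepts the null hypothesis with probability bounded away from zero, which is all that the strong converse for states requires.

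The ingredients have precedents. The closest is in~\cite[Section~VI\,C]{WBHK20} itself, where, following~\cite{DM14,TW16}, an $n$-round protocol is simulated from $n$ copies of \emph{every} output state. That stock never runs out, but it leads to bounds with a sum over $x$ in place of the maximum. Drawing samples in advance is also familiar as the reward-stack model for bandits~\cite{LS20}, and sorting strings by their letter counts is the method of types~\cite{CK11}. For arbitrary channels, Zhu and Wang convert general tests into parallel ones while losing a factor polynomial in $n$ in the acceptance probabilities~\cite{ZW26}, a loss that they absorb with an exponential strong converse. Our contribution is to let the simulation fail and to round the counts. The stock then has size close to $n$ while the loss is only a constant, so that the fixed-error statement for states suffices.

Sections~\ref{sec:notation} and~\ref{sec:settings} fix the notation and the discrimination problem. Section~\ref{sec:simulation} contains the simulation, and Section~\ref{sec:stein} deduces the strong Stein's lemma. Section~\ref{sec:exponent}, on which the main proof does not depend, uses the simulation together with results of Mosonyi and Ogawa~\cite{MO15} to recover the strong converse exponent of~\cite{WBHK20} when $\supp(\nu^x)\subseteq\supp(\mu^x)$ for all $x$. Section~\ref{sec:conclusion} discusses the scope of the method. Appendix~\ref{app:states} proves Stein's lemma for states, so that the main theorem rests only on linear algebra and the weak law of large numbers.


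\section{Notation}\label{sec:notation}

\subsection{Setup}

All Hilbert spaces are finite-dimensional, and $\cX$ is a finite alphabet that labels an orthonormal basis $\{|x\rangle\}_x$ of a system $X$. Logarithms are to base two, with $-\log0=+\infty$. A \emph{test} is an operator $T$ with $0\leq T\leq I$, and it \emph{accepts} a state $\rho$ with probability $\tr[T\rho]$. We write $\|G\|_2\coloneqq(\tr[GG^\dagger])^{1/2}$.

A family $\omega=\{\omega^x_B\}_{x\in\cX}$ of states defines the classical-quantum channel
\begin{equation}\label{eq:cq}
\cW_{X\to B}(\cdot)=\sum_x\langle x|\cdot|x\rangle\,\omega^x_B.
\end{equation}
The two channels to be distinguished are $\cN$, with outputs $\nu=\{\nu^x\}_x$, and $\cM$, with outputs $\mu=\{\mu^x\}_x$. For a vector $k=(k_x)_x\in\mathbb{N}_0^{\cX}$ of non-negative integers, we set
\begin{equation}
\omega^{\otimes k}\coloneqq\bigotimes_{x\in\cX}(\omega^x)^{\otimes k_x},\qquad |k|\coloneqq\sum_x k_x.
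\end{equation}
We say that a string $x^n=x_1\cdots x_n$ \emph{fits} $k$, and write $x^n\preceq k$, if each letter $x$ occurs in it at most $k_x$ times.

\subsection{Quantum entropies}

The relative entropy of two states is $D(\rho\|\sigma)\coloneqq\tr[\rho(\log\rho-\log\sigma)]$ if $\supp(\rho)\subseteq\supp(\sigma)$, and $+\infty$ otherwise. The definition shows that it is additive on tensor products, so that
\begin{equation}\label{eq:additivity}
D(\nu^{\otimes k}\|\mu^{\otimes k})=\sum_x k_xD(\nu^x\|\mu^x)\leq|k|\cdot\max_xD(\nu^x\|\mu^x).
\end{equation}
In Section~\ref{sec:exponent} only, we use the sandwiched R\'enyi divergence~\cite{MDSFT13,WWY14}. For $\alpha>1$ and $\supp(\rho)\subseteq\supp(\sigma)$, it is
\begin{equation}
\widetilde D_\alpha(\rho\|\sigma)\coloneqq\frac1{\alpha-1}\log\tr\left[\left(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\right)^\alpha\right].
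\end{equation}
It is also additive, and it lies between $0$ and the finite number $\inf\{\lambda:\rho\leq2^\lambda\sigma\}$~\cite{MDSFT13}.


\section{Settings for asymptotic channel discrimination}\label{sec:settings}

\subsection{Adaptive protocols}

We work in the model of~\cite{WBHK20}. An $n$-round protocol $\{Q,\cA\}$ consists of an initial state $\rho_{R_1X_1}$, quantum channels $\cA^{(i)}_{R_iB_i\to R_{i+1}X_{i+1}}$ for $1\leq i<n$, and a final test $Q_{R_nB_n}$. In round $i$, the unknown channel maps $X_i$ to $B_i$. The memories $R_i$ can have any dimension and can be entangled with the inputs $X_i$. Acceptance by $Q$ means deciding for $\cN$. The type~I error $\alpha_n$ is the probability of rejecting when the channel is $\cN$, and the type~II error $\beta_n$ is the probability of accepting when it is $\cM$.

Suppose that the protocol is run with the channel $\cW$. Expanding the sum in~\eqref{eq:cq} in every round, we see that the final state is $\sum_{x^n}\tau^{x^n}_{R_nB_n}$, where
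\begin{align}
\tau^{x_1}_{R_1B_1}&\coloneqq\langle x_1|\rho_{R_1X_1}|x_1\rangle\otimes\omega^{x_1}_{B_1},\label{eq:branch1}\\
\tau^{x_1\cdots x_{i+1}}_{R_{i+1}B_{i+1}}&\coloneqq\langle x_{i+1}|\cA^{(i)}\big(\tau^{x_1\cdots x_i}_{R_iB_i}\big)|x_{i+1}\rangle\otimes\omega^{x_{i+1}}_{B_{i+1}}.\label{eq:branch2}
\end{align}
These operators are positive semi-definite, and $p_\omega(x^n)\coloneqq\tr[Q\tau^{x^n}]\geq0$ is the probability that the channel reads the string $x^n$ and the protocol accepts. In particular,
\begin{equation}\label{eq:errors}
1-\alpha_n=\sum_{x^n}p_\nu(x^n),\qquad\beta_n=\sum_{x^n}p_\mu(x^n).
\end{equation}

\subsection{Asymmetric setting -- Stein}

For $\eps\in(0,1)$, the optimal type~II exponents for channels and for states are
\begin{align}
\zeta_n(\eps,\cN,\cM)&\coloneqq\sup_{\{Q,\cA\}}\left\{-\frac1n\log\beta_n\,\middle|\,\alpha_n\leq\eps\right\},\\
\zeta_m(\eps,\rho,\sigma)&\coloneqq\sup_{0\leq T\leq I}\left\{-\frac1m\log\tr[T\sigma^{\otimes m}]\,\middle|\,\tr[T\rho^{\otimes m}]\geq1-\eps\right\}.
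\end{align}
The limit of the second quantity is given by the following well known result, which is proved in Appendix~\ref{app:states}.

\begin{lemma}[Stein's lemma for states \cite{HP91,ON00}]\label{lem:states}
Let $\rho,\sigma$ be states and $\eps\in(0,1)$. Then $\lim_{m\to\infty}\zeta_m(\eps,\rho,\sigma)=D(\rho\|\sigma)$.
\end{lemma}

\subsection{Strong converse exponent -- Han-Kobayashi}

For $r>0$, we measure how fast the probability of correct acceptance has to decay by
\begin{align}
H_n(r,\cN,\cM)&\coloneqq\inf_{\{Q,\cA\}}\left\{-\frac1n\log(1-\alpha_n)\,\middle|\,\beta_n\leq2^{-nr}\right\},\\
H_m(r,\rho,\sigma)&\coloneqq\inf_{0\leq T\leq I}\left\{-\frac1m\log\tr[T\rho^{\otimes m}]\,\middle|\,\tr[T\sigma^{\otimes m}]\leq2^{-mr}\right\}.
\end{align}


\section{Simulation from a stock of output states}\label{sec:simulation}

The following lemma is the only step that deals with adaptivity.

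\begin{lemma}[Simulation]\label{lem:simulation}
For every $n$-round protocol and every $k\in\mathbb{N}_0^{\cX}$, there is a test $T_k$ on $B^{\otimes|k|}$ such that, for all families $\omega$ of states on $B$,
\begin{equation}\label{eq:simulation}
\tr[T_k\,\omega^{\otimes k}]=\sum_{x^n\preceq k}p_\omega(x^n).
\end{equation}
\end{lemma}

\begin{proof}
We describe a measurement on $|k|$ registers, of which $k_x$ carry the label $x$. Prepare $\rho_{R_1X_1}$ and run the protocol, replacing the $i$th channel use by the following step:
\begin{quote}
Measure $X_i$ in the basis $\{|x\rangle\}_x$, with outcome $x_i$. Hand the first unused register labelled $x_i$ to the protocol as $B_i$. If there is none left, stop and reject.
\end{quote}
If all $n$ rounds are completed, accept or reject according to $Q$. This is a two-outcome quantum measurement on the registers, and its description does not involve $\omega$. Let $T_k$ be its accepting operator.

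Now let the registers be in the state $\omega^{\otimes k}$. A register is not touched before it is handed over. By induction on $i$, the unnormalized state after $i$ completed rounds with outcomes $x_1,\ldots,x_i$ is therefore the operator $\tau^{x_1\cdots x_i}$ of~\eqref{eq:branch1}--\eqref{eq:branch2}, tensored with the initial states of the unused registers. All $n$ rounds are completed exactly for the strings that fit $k$, and each such string contributes $\tr[Q\tau^{x^n}]=p_\omega(x^n)$ to the acceptance probability.
\end{proof}


\section{Classical-quantum channel discrimination}\label{sec:cq}

\subsection{Stein bound}\label{sec:stein}

We can now prove the main result of~\cite{WBHK20}.

\begin{theorem}[Strong Stein's lemma]\label{thm:stein}
Let $\cN$ and $\cM$ be classical-quantum channels with a finite input alphabet $\cX$ and finite-dimensional output states $\{\nu^x\}_x$ and $\{\mu^x\}_x$. For every $\eps\in(0,1)$,
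\begin{equation}
\lim_{n\to\infty}\zeta_n(\eps,\cN,\cM)=\max_xD(\nu^x\|\mu^x),
\end{equation}
where the value $+\infty$ is allowed.
\end{theorem}

\begin{proof}
Let $d\coloneqq\max_xD(\nu^x\|\mu^x)$. Sending a maximizing letter in every round and applying Lemma~\ref{lem:states} gives $\liminf_n\zeta_n(\eps,\cN,\cM)\geq d$. For the converse, we may assume that $d<\infty$.

Fix an integer $L\geq1$ and set
\begin{equation}
m\coloneqq\lceil n/L\rceil,\qquad J\coloneqq\big\{j\in\mathbb{N}_0^{\cX}:|j|=L+|\cX|\big\},\qquad\eps'\coloneqq1-\frac{1-\eps}{|J|}\in(0,1).
\end{equation}
Neither the finite set $J$ nor $\eps'$ depends on $n$. Every string $x^n$ fits $mj$ for some $j\in J$, because its letter counts $n_x$ satisfy $\sum_x\lceil n_x/m\rceil\leq n/m+|\cX|\leq L+|\cX|$.

Take any $n$-round protocol with $\alpha_n\leq\eps$. By Lemma~\ref{lem:simulation} and~\eqref{eq:errors},
\begin{equation}
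\sum_{j\in J}\tr[T_{mj}\,\nu^{\otimes mj}]\geq1-\eps,\qquad\text{and}\qquad\tr[T_{mj}\,\mu^{\otimes mj}]\leq\beta_n\quad\text{for all }j\in J.
\end{equation}
Up to a common reordering of the registers, the states here are $(\nu^{\otimes j})^{\otimes m}$ and $(\mu^{\otimes j})^{\otimes m}$. For some $j\in J$, the test $T_{mj}$ thus accepts the first with probability at least $1-\eps'$ and the second with probability at most $\beta_n$. As the protocol was arbitrary,
\begin{equation}
\zeta_n(\eps,\cN,\cM)\leq\frac mn\,\max_{j\in J}\zeta_m\big(\eps',\nu^{\otimes j},\mu^{\otimes j}\big).
\end{equation}
Let $n\to\infty$, so that $m\to\infty$ and $m/n\to1/L$. Applying Lemma~\ref{lem:states} to each of the finitely many pairs of states, and then~\eqref{eq:additivity}, we obtain
\begin{equation}
\limsup_{n\to\infty}\zeta_n(\eps,\cN,\cM)\leq\frac1L\max_{j\in J}D(\nu^{\otimes j}\|\mu^{\otimes j})\leq\left(1+\frac{|\cX|}{L}\right)d.
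\end{equation}
The claim follows by letting $L\to\infty$.
\end{proof}

\begin{remark}
The proof never conditions on the letter counts, whose distribution depends on the unknown channel. Running out of stock counts as a rejection, which can only lower the type~II error. The price is a type~I error $\eps'$ close to one, and this does not affect the limit in Lemma~\ref{lem:states}.
\end{remark}

\subsection{Strong converse exponent}\label{sec:exponent}

In~\cite[Section~VI\,B]{WBHK20}, Theorem~\ref{thm:stein} is deduced from a formula for the strong converse exponent. We did not need that formula, but Lemma~\ref{lem:simulation} reduces it to the case of states as well. Put $u=(\alpha-1)/\alpha\in(0,1)$ and
\begin{equation}
g_u(\rho\|\sigma)\coloneqq u\,\widetilde D_{1/(1-u)}(\rho\|\sigma).
\end{equation}
We use three results of Mosonyi and Ogawa~\cite{MO15}, valid for states with $\supp(\rho)\subseteq\supp(\sigma)$:
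\begin{enumerate}
\item[(a)] Every test $T$ satisfies $\tr[T\rho]\leq(\tr[T\sigma])^u\,2^{g_u(\rho\|\sigma)}$ for all $u\in(0,1)$.
\item[(b)] For $r>0$, we have $\lim_{m\to\infty}H_m(r,\rho,\sigma)=\sup_{u\in(0,1)}[ur-g_u(\rho\|\sigma)]$.\footnote{In~\cite{MO15}, the type~II constraint is imposed on the asymptotic rate. Multiplying the tests by factors $2^{-o(m)}$ enforces it for each $m$ and leaves the exponent unchanged.}
\item[(c)] The function $\psi(\alpha)\coloneqq(\alpha-1)\widetilde D_\alpha(\rho\|\sigma)$ is convex on $(1,\infty)$.
\end{enumerate}
Since the perspective of a convex function is convex, (c) implies that $g_u(\rho\|\sigma)=(1-u)\,\psi(1/(1-u))$ is convex in $u$.

\begin{theorem}\label{thm:exponent}
Let $\cN$ and $\cM$ be as in Theorem~\ref{thm:stein}, and suppose that $\supp(\nu^x)\subseteq\supp(\mu^x)$ for all $x$. For every $r>0$,
\begin{equation}\label{eq:exponent}
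\lim_{n\to\infty}H_n(r,\cN,\cM)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left(r-\max_x\widetilde D_\alpha(\nu^x\|\mu^x)\right).
\end{equation}
\end{theorem}

\begin{proof}
For a probability distribution $P$ on $\cX$, let $f(u,P)\coloneqq ur-\sum_xP(x)\,g_u(\nu^x\|\mu^x)$. The right-hand side of~\eqref{eq:exponent} equals $\sup_u\min_Pf(u,P)$.

For the converse, take a protocol with $\beta_n\leq2^{-nr}$. Each string $x^n$ fits exactly one $k$ with $|k|=n$, and there are at most $(n+1)^{|\cX|}$ such vectors. Lemma~\ref{lem:simulation} gives $\tr[T_k\,\mu^{\otimes k}]\leq2^{-nr}$ for each of them. Together with (a) and additivity, this yields, for every $u\in(0,1)$,
\begin{equation}\label{eq:finite-n}
1-\alpha_n=\sum_{|k|=n}\tr[T_k\,\nu^{\otimes k}]\leq\sum_{|k|=n}2^{-nf(u,k/n)}\leq(n+1)^{|\cX|}\,2^{-n\min_Pf(u,P)}.
\end{equation}
Hence $\liminf_nH_n(r,\cN,\cM)\geq\sup_u\min_Pf(u,P)$.

For achievability, we combine a product strategy with a minimax argument, as is done in~\cite{CMW16,WBHK20}. Let $P=j/L$ with $j\in\mathbb{N}_0^{\cX}$ and $|j|=L\geq1$, and put $m\coloneqq\lfloor n/L\rfloor$. Send each letter $x$ exactly $mj_x$ times and ignore the remaining rounds. Any test on these outputs with type~II error at most $2^{-mLr}$ has, after multiplication by $2^{-Lr}$, type~II error at most $2^{-nr}$. For $n\geq L$, it follows that
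\begin{equation}
nH_n(r,\cN,\cM)\leq mH_m\big(Lr,\nu^{\otimes j},\mu^{\otimes j}\big)+Lr.
\end{equation}
By (b) and additivity, $\limsup_nH_n(r,\cN,\cM)\leq\sup_uf(u,P)$ for every rational $P$. The functions $g_u(\nu^x\|\mu^x)$ are bounded uniformly in $u$, so that $\sup_uf(u,P)$ is continuous in $P$ and the bound holds for all $P$. Finally, $f$ is concave in $u$, and it is affine and continuous in $P$, which ranges over a compact convex set. The minimax theorem~\cite{Fan53} then gives $\min_P\sup_uf(u,P)=\sup_u\min_Pf(u,P)$.
\end{proof}

The support condition is also used in the proof in~\cite{WBHK20}. If it fails for some letter, then repeating that letter and using the first test in Appendix~\ref{app:states} gives $\beta_n=0$ and $\alpha_n\to0$, so that the exponent is zero for every $r$.


\section{Conclusion \& Outlook}\label{sec:conclusion}

We have shown that the strong Stein's lemma for classical-quantum channels with a finite alphabet and finite-dimensional outputs follows from the case of states by a simulation and a union bound. No measure of distinguishability has to be followed through the protocol.

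The method has limits that the amortized approach does not share. Its losses depend on the size of the alphabet: the converse in~\cite{WBHK20} gives~\eqref{eq:finite-n} without the factor $(n+1)^{|\cX|}$, and so is sharper at finite $n$. Our simulation also increases the type~I error, and for this reason it does not directly give the Hoeffding and Chernoff exponents of~\cite{SHW22}. It would be interesting to know whether these admit a similarly direct reduction to states.


\appendix

\section{Stein's lemma for states}\label{app:states}

To keep the proof of Theorem~\ref{thm:stein} self-contained, we prove Lemma~\ref{lem:states} here. The argument is a version of the elementary proof by Bjelakovi\'c and Siegmund-Schultze~\cite{BS03}, from which we take the idea of combining two typical projections.

\begin{proof}[Proof of Lemma~\ref{lem:states}]
Suppose first that $\supp(\rho)\not\subseteq\supp(\sigma)$, and let $\Pi_\sigma$ project onto $\supp(\sigma)$. The test $I-\Pi_\sigma^{\otimes m}$ never accepts $\sigma^{\otimes m}$, and it accepts $\rho^{\otimes m}$ with probability $1-(\tr[\Pi_\sigma\rho])^m\to1$. Thus $\zeta_m(\eps,\rho,\sigma)=+\infty$ for large $m$, as required.

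Otherwise, we restrict to $\supp(\sigma)$. Write $\rho_m\coloneqq\rho^{\otimes m}$ and $\sigma_m\coloneqq\sigma^{\otimes m}$, and let
\begin{equation}
S\coloneqq-\tr[\rho\log\rho],\qquad C\coloneqq-\tr[\rho\log\sigma],\qquad D\coloneqq D(\rho\|\sigma)=C-S.
\end{equation}
Fix $\delta>0$. Let $P$ be the spectral projection of $\rho_m$ for the interval $[2^{-m(S+\delta)},2^{-m(S-\delta)}]$, and let $\Pi$ be that of $\sigma_m$ for the interval $[2^{-m(C+\delta)},2^{-m(C-\delta)}]$.

Measure each copy of $\rho$ in an eigenbasis of $\sigma$ and record the negative logarithm of the eigenvalue. This gives independent, identically distributed random variables with mean $C$, and so $\tr[\Pi\rho_m]\to1$ by the weak law of large numbers. Using an eigenbasis of $\rho$ instead gives $\tr[P\rho_m]\to1$. Hence
\begin{equation}
\eta_m\coloneqq\big\|(I-P)\sqrt{\rho_m}\big\|_2+\big\|(I-\Pi)\sqrt{\rho_m}\big\|_2\to0.
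\end{equation}
From $I-\Pi P=(I-\Pi)+\Pi(I-P)$, and the same identity with $P$ and $\Pi$ exchanged, we get
\begin{equation}\label{eq:typical}
\big\|(I-\Pi P)\sqrt{\rho_m}\big\|_2\leq\eta_m,\qquad\big\|(I-P\Pi)\sqrt{\rho_m}\big\|_2\leq\eta_m.
\end{equation}

For achievability, take the test $T=\Pi P\Pi$. Then $\tr[T\rho_m]=\|P\Pi\sqrt{\rho_m}\|_2^2\to1$ by~\eqref{eq:typical}. Since $\tr[P]\leq2^{m(S+\delta)}$, we also have
\begin{equation}
\tr[T\sigma_m]=\tr[P\,\Pi\sigma_m\Pi]\leq2^{-m(C-\delta)}\tr[P]\leq2^{-m(D-2\delta)}.
\end{equation}
Thus $\liminf_m\zeta_m(\eps,\rho,\sigma)\geq D-2\delta$.

For the converse, let $G\coloneqq\Pi P\sqrt{\rho_m}$. The definitions of $P$ and $\Pi$ give
\begin{equation}
GG^\dagger=\Pi P\rho_mP\Pi\leq2^{-m(S-\delta)}\,\Pi\leq2^{m(D+2\delta)}\,\sigma_m.
\end{equation}
If $T$ is any test with $\tr[T\rho_m]\geq1-\eps$, then the triangle inequality and~\eqref{eq:typical} imply that
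\begin{equation}
\sqrt{1-\eps}\leq\big\|\sqrt T\sqrt{\rho_m}\big\|_2\leq\big\|\sqrt T\,G\big\|_2+\eta_m\leq\sqrt{2^{m(D+2\delta)}\tr[T\sigma_m]}+\eta_m.
\end{equation}
Once $\eta_m\leq\frac12\sqrt{1-\eps}$, every such test therefore has $\tr[T\sigma_m]\geq\frac{1-\eps}{4}\,2^{-m(D+2\delta)}$. Thus $\limsup_m\zeta_m(\eps,\rho,\sigma)\leq D+2\delta$, and letting $\delta\to0$ finishes the proof.
\end{proof}


\end{document}
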